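# Uniformly competitive online tracking for linear systems with symmetric state and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear system starts at rest and has to follow an arbitrary reference, revealed online, without leaving a compact, convex, symmetric set of states and inputs. We compare its quadratic tracking cost with that of the best trajectory in hindsight in a shrunk copy of this set. The shrinking factor is called the slack. We define a frequency-domain index and prove that, on any family of such problems of fixed dimension, slack and competitive ratio can both be kept bounded if and only if the index is bounded. For a fixed system and a fixed polytopic constraint matrix, this yields a slack and a ratio that are independent of all constraint limits. For a fixed single-input system, they are independent of the constraint set altogether. The controller needs no prediction horizon and solves no optimization problem online. Examples show that symmetry cannot be dropped and that the polytopic result fails, in general, for every slack below two.

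## I. INTRODUCTION

Nonhoff and Müller [1] showed that a constrained linear system can track a priori unknown setpoints with dynamic regret linear in their path length. Their algorithm plans over a horizon $\mu$ within which any two admissible states can be joined. The constants in their bound grow with $\mu$, and they point out that a long horizon degrades performance. However, tight constraints also slow down a controller that knows the future. This raises the question of how much of the degradation is caused by acting online. A path-length bound cannot separate the two effects, but a competitive ratio can.

Path-length bounds are also available for unconstrained systems with predictions [2] and for constrained systems with disturbances [3]. Regret under constraints is studied in [4], using predictions and local perturbation assumptions, and in [5], by convex synthesis for a given problem. Without constraints, constant competitive ratios were obtained in [6], and the optimal linear-quadratic ratio in [7]. For saturated integrator chains, [10] gives $L_p$ gain bounds. Closest to our setting is the mobile server problem [8], in which a single integrator with a speed limit pays norm costs. There, a bounded ratio is possible if the benchmark is slightly slower than the online algorithm, and impossible at equal speeds. This kind of comparison goes back to [9], and we adopt it. To our knowledge, no earlier work determines when the ratio stays bounded as the system and its constraints vary.

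We answer this question for symmetric convex constraints. Theorem 6 shows that one index $\kappa$, computed from two spectral factors, decides whether slack and ratio can be bounded. Theorem 7 shows that $\kappa$ stays bounded however the limits of a polytope are chosen. Thus, up to a fixed slack, the price of acting online does not grow with $\mu$. Corollary 8 carries this over to the protocol of [1], in which the cost is revealed after acting and one gradient step is taken per time instant.

The main step is a normal form that splits a constrained system causally into a bounded number of saturated integrator chains. It uses an inequality of Boyd and Doyle [11] and Carleson's corona theorem [12]. The filter for a single chain combines Lepski's bandwidth selection [13] with the Calderón–Zygmund approach to near-minimizers [14]. Theorem 7(i) can be read as a causal analogue of Stewart's uniform bound on weighted projections [15].

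Section II describes the problem and defines the index, and Section III presents the controller. The results are stated in Section IV and their limits are illustrated in Section V. Section VI lists open questions. All proofs are in the Appendix.

*Notation:* $\mathbb D$ is the closed unit disc and $\mathbb T$ the unit circle. The symbol $q$ denotes both the unit delay and the corresponding complex variable. Signals vanish for $t<0$. We write $\|v\|_T^2=\sum_{t\le T}\|v_t\|^2$, $\|v\|_2=\sup_T\|v\|_T$, and $\|v\|_\infty=\sup_t\|v_t\|$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\dots$.

For a rational matrix $F$ without poles on $\mathbb T$, $|F|_1$ is the sum of the norms of its Laurent coefficients. It is *stable* if it has no poles in $\mathbb D$, and *outer* if it is stable with a stable inverse. If $F$ has full column rank on $\mathbb T$, its *outer factor* is the outer matrix $\Theta$ with $\Theta^*\Theta=F^*F$ on $\mathbb T$. This factor is unique up to a constant unitary left factor [16].

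The letter $c$ denotes constants that depend only on the dimension $n+m$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

## II. SETTING

We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the constraint $z_t=(x_t,u_t)\in\mathcal Z$.

**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** The set $\mathcal Z$ is compact and convex, has nonempty interior, and satisfies $\mathcal Z=-\mathcal Z$.

At time $t$, the controller sees a reference $\theta_t\in\mathbb R^{n+m}$ and then chooses $u_t$. The reference need not satisfy the dynamics or the constraints.

**Definition 3.** A controller has *slack* $\Lambda\ge1$ and *ratio* $\gamma\ge1$ if, for every reference, its trajectory $z$ stays in $\mathcal Z$ and
$$\|z-\theta\|_T\le\gamma\,\|z^*-\theta\|_T\tag{2}$$
holds for all $T$ and all trajectories $z^*$ of (1) that stay in $\mathcal Z/\Lambda$ for all $t\ge0$.

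The ratio of the quadratic costs is then at most $\gamma^2$.

**Remark 4.** Controllability under constraints is not required. When it holds, as in [1], every finite feasible trajectory can be continued, so (2) covers the finite-horizon optimum in $\mathcal Z/\Lambda$. If $\mathcal Z$ only satisfies $-\mathcal Z\subset a\mathcal Z$, one can design the controller for $\mathcal Z\cap(-\mathcal Z)$, which multiplies the slack by $a$.

To define the index, let $P$ and $K$ be the Riccati solution and the optimal gain for the stage cost $\|z\|^2$. The substitution
$$u_t=Kx_t+(I+B^\top PB)^{-1/2}w_t\tag{3}$$
parametrizes the trajectories of (1) as $z=G(q)w$. Here $G$ is stable, satisfies $G^*G=I$ on $\mathbb T$, and has a constant left inverse. By John's theorem, there is a square matrix $H$ with
$$\{\|Hz\|\le1\}\subset\mathcal Z\subset\{\|Hz\|\le\sqrt{n+m}\}.$$
Let $\Theta$ be the outer factor of $HG$.

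For a stable $F$ with full column rank on $\mathbb D$, set
$$\kappa(F)=\max_r\ \sup\left\{\frac{\sigma_r(F(q'))}{\sigma_r(F(q))}:\ q,q'\in\mathbb D,\ |q'-q|\le2(1-|q|)\right\}.\tag{4}$$
The *index* of $(A,B,\mathcal Z)$ is $\kappa=\max\{\kappa(G),\kappa(\Theta)\}$.

A point $q$ represents the signal $q^{-t}$, which builds up over about $1/(1-|q|)$ steps. The numbers $1/\sigma_r(\Theta(q))$ are the amplitudes that the constraints allow for such signals. Hence $\kappa(\Theta)$ is small if an amplitude reachable on one time scale is also reachable, at nearby frequencies, on similar and slower ones. The term $\kappa(G)$ does not depend on the constraints.

## III. ALGORITHM

The controller is built on the following normal form.

**Lemma 5.** Under Assumptions 1 and 2, $G$ has a stable left inverse $G^\sharp$ with $|G^\sharp|_1\le(2\kappa(G))^c$. Moreover, there are at most $c$ triples of a column $E_j$, a row $Q_j$, and a scalar weight
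$$p_j(q)=a_j(1-q/\lambda_j)^{k_j},\qquad a_j>0,\quad\lambda_j\in\mathbb T,\quad k_j\in\{0,1,\dots,c\},$$
such that $\sum_jE_jQ_j=I$ and the functions
$$E_j,\qquad Q_j,\qquad\Theta E_j/p_j,\qquad p_jQ_j\Theta^{-1}\tag{5}$$
are stable with $|\cdot|_1\le M:=(2\kappa)^c$.

Thus, $Q_j$ maps admissible signals to scalar signals with a bounded, modulated $k_j$-th difference, and $E_j$ maps such signals back. The coefficients may be complex.

A *$\Gamma$-limiter* for a weight $F$ is a causal map $\vartheta\mapsto v$ of complex signals such that
$$\|Fv\|_\infty\le\Gamma,\qquad\|v-v^*\|_T\le\Gamma\|\vartheta-v^*\|_T\tag{6}$$
for all $\vartheta$, all $T$, and all $v^*$ with $\|Fv^*\|_\infty\le1$.

We construct a limiter for the weight $\Delta^k$, where $\Delta=1-q$. For $k=0$, project $\vartheta_t$ onto $\mathbb D$. For $k\ge1$ and levels $i=0,1,\dots$, define the polynomials
$$\beta_i=2^{-i}\sum_{s=0}^{2^i-1}q^s,\quad F_i=1-(1-\beta_i^{k+2})^k,\quad S_i=\beta_i^{k+1},\quad D_i=\frac{F_i-F_{i+1}}{S_i},$$
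and put $N_i=(k+1)2^i$. Level $i$ *passes* at time $t$ if
$$|(\Delta^kF_i\vartheta)_t|+2^{-ik}|(D_i\vartheta)_t|\le c_0+1,\tag{7}$$
where $c_0=\sup_i\big(|F_i|_1+2^{-ik}|D_i/\Delta^k|_1\big)$. Set $\chi_i(t)=1$ if every level $i'\ge i$ passes throughout $[t-\sum_{i<l\le i'}N_l,\ t]$, and $\chi_i(t)=0$ otherwise. The output is
$$v=\sum_{i\ge0}S_i(\chi_i\,D_i\vartheta).\tag{8}$$
For the weight $a(1-q/\lambda)^k$, multiply the input by $a\lambda^t$, apply this limiter, and divide by $a\lambda^t$.

If all tests pass, (8) telescopes to $v=\vartheta$. A failed test switches off its own time scale and all finer ones. They are later switched on again from coarse to fine.

> **Algorithm 1** (Competitive tracking under constraints)
>
> Take the filters of Lemma 5 and a scale $b>0$. Let $\Phi_j$ be the above limiter for the weight $b\,p_j$. At time $t$:
>
> 1. Compute $\vartheta^j_t=(Q_jG^\sharp\theta)_t$ for every $j$.
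> 2. Compute $v^j_t=\Phi_j(\vartheta^j)_t$ for every $j$.
> 3. Apply the input (3) with $w_t=\operatorname{Re}\sum_j(E_jv^j)_t$.

The algorithm consists of linear filters and threshold tests. It uses neither a viability kernel nor a feasibility problem.

## IV. COMPETITIVE ANALYSIS

**Theorem 6.** Let Assumptions 1 and 2 hold. There is a constant $c$, depending only on $n+m$, with the following properties.

(i) For a suitable $b$, Algorithm 1 has slack and ratio at most $(2\kappa)^c$.

(ii) If any controller has slack $\Lambda$ and ratio $\gamma$, then $\log\kappa\le(2\Lambda\gamma)^c$.

Consequently, a family of problems $(A,B,\mathcal Z)$ of fixed dimension admits a common slack and a common ratio if and only if its indices are bounded.

Part (ii) applies to arbitrary nonlinear, time-varying controllers with memory. The next result identifies two large families with bounded index.

**Theorem 7.** Fix a controllable pair $(A,B)$.

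(i) Fix a matrix $C\in\mathbb R^{n_c\times(n+m)}$ of full column rank. Then $\kappa$ is bounded over all polytopes
$$\mathcal Z=\{z:\ |C_iz|\le d_i,\ i=1,\dots,n_c\},\qquad d_i>0.$$
Hence Algorithm 1 has a slack and a ratio that depend only on $(A,B,C)$.

(ii) If $m=1$, then $\kappa$ is bounded over all sets satisfying Assumption 2. Hence Algorithm 1 has a slack and a ratio that depend only on $(A,B)$.

In (i), the limits $d_i$ may differ by arbitrarily many orders of magnitude. The horizon $\mu$ of [1] can then be arbitrarily large or fail to exist.

**Corollary 8.** Let Assumptions 1 and 2 hold, let $B$ have full column rank, and let $\Lambda,\gamma$ be the slack and ratio of Algorithm 1. Suppose that each cost $L_t$ is $\alpha$-strongly convex and $l$-smooth on $\mathbb R^{n+m}$, attains its minimum value $0$ at a steady state of (1), and is revealed only after $u_t$ is chosen. Run Algorithm 1 on the reference
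$$r_0=0,\qquad r_{t+1}=r_t-\tfrac{2}{\alpha+l}\nabla L_t(r_t).$$
Then $z_t\in\mathcal Z$ for all $t$, and
$$\sum_{t\le T}L_t(z_t)\le c_1\gamma^2\sum_{t\le T}L_t(z_t^*)$$
for all $T$ and $z^*$ as in Definition 3. The constant $c_1$ depends only on $(A,B)$ and $l/\alpha$.

This bound measures the controller against the optimal cost of the instance at hand and has no additive term. It does not replace the theorem of [1] for setpoints near the boundary, because the benchmark is confined to $\mathcal Z/\Lambda$. The slack produced by our proof is large and has not been optimized.

## V. EXAMPLES

The first two examples hide the start of a maneuver from the controller, as in the lower bounds of [8]. They use that, by (2), a controller stays at rest while the reference has been zero.

*1) A slack below two does not suffice in Theorem 7(i).* Consider
$$x_1^+=x_1+x_2+u_1,\qquad x_2^+=x_2+u_2.$$
Fix $\Lambda<2$ and let $\mathcal Z/\Lambda$ be the box $|x_1|\le2N$, $|x_2|\le1$, $|u_1|\le1$, $|u_2|\le1/N$. The benchmark applies $u=(-x_2,1/N)$ for $N$ steps, then $(1,0)$ for $N$ steps, and then $(-1,0)$ forever.

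Let $\theta_t=0$ for $t<N$ and $\theta_t=z_t^*$ afterwards, so that $\|z^*-\theta\|_2^2\le3N$. At time $N+t$, $t\le N$, the benchmark has $x_1=2t$, whereas the controller has $x_1\le\Lambda t+t^2/N$. The lag is at least $(2-\Lambda)t/2$ for $t\le(2-\Lambda)N/2$. Hence $\gamma$ grows at least linearly in $N$.

*2) Symmetry is needed.* Consider $x^+=2x+u$ and any $\Lambda$. Let $\mathcal Z/\Lambda$ be given by $|x|\le L$ and $-L\le u\le1$, where $L=2^N-1$. The benchmark applies $u=1$ for $N$ steps and $u=-L$ afterwards.

Let the reference be zero before a time $t_0$ with $2^{t_0}\ge2\Lambda$, and equal to $z^*$ from then on. For $N\ge t_0$, the benchmark cost does not depend on $N$. The controller has $x_N\le\Lambda(2^{N-t_0}-1)$ and therefore lags by at least $2^{N-1}$.

*3) The constants must depend on the system.* Consider a storage unit $x^+=x+\varepsilon u$ with $|x|\le1$ and $|u|\le2/\varepsilon$, where $0<\varepsilon\le1$. On $\mathbb D$ we have $\|G(q)\|\asymp1$ and $|\Theta(q)|\asymp\varepsilon/(\varepsilon+|1-q|)$.

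Without constraints, the controller $z=\operatorname{Re}GG^\sharp\theta$ has a ratio independent of $\varepsilon$. With constraints, $\kappa\gtrsim1/\varepsilon$, so no slack gives a ratio that stays bounded as $\varepsilon\to0$.

*4) Theorem 7(ii) fails for two inputs.* Consider $x^+=u$ in $\mathbb R^2$ with
$$|u_1-2x_1+\varepsilon u_2|\le\varepsilon,\quad|u_1|\le1,\quad|x_1|\le1,\quad|x_2|\le4/\varepsilon.$$
Up to a left factor that is bounded on $\mathbb D$ together with its inverse,
$$\Theta(q)=\begin{pmatrix}(1-2q)/\varepsilon&1\\1&0\end{pmatrix}.$$
The points $q=1/2$ and $q'=0$ give $\kappa\gtrsim1/\varepsilon$.

## VI. CONCLUSION

For symmetric convex constraints and fixed dimension, the index $\kappa$ determines whether online tracking is uniformly competitive with bounded slack. For a given system and constraint matrix, it is bounded independently of the constraint limits.

Three questions remain open. The smallest slack for which Theorem 7(i) holds is unknown. Theorem 6 places the best common value of slack and ratio only between a power of $\log\kappa$ and a power of $\kappa$. Finally, the limiter (8) stores past inputs, and a realization with fixed memory would be preferable in practice.

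## APPENDIX

A rational matrix has *low degree* if its size and the degrees of its entries are at most $c$. Products, minors, inverses, adjoints on $\mathbb T$, and outer factors of such matrices again have low degree. We begin with three auxiliary results. The first is the two-sided form of the inequality in [11].

**Lemma 9.** If $F$ has low degree and no poles on $\mathbb T$, then $|F|_1\lesssim\max_{\mathbb T}\|F\|$.

*Proof:* Let $f=\sum_tf_tq^t$ be an entry of degree $d$. The Hankel matrices $(f_{i+j+1})$ and $(f_{-i-j-1})$, $i,j\ge0$, have rank at most $d$ and norm at most $\max_{\mathbb T}|f|$. The $\ell_1$ norm of any diagonal is bounded by the nuclear norm. The two main diagonals and first superdiagonals contain every $f_t$ with $t\ne0$. Hence $|f|_1\le(4d+1)\max_{\mathbb T}|f|$. ∎

The matrix $R=HG\Theta^{-1}$ is isometric on $\mathbb T$, so $HG=R\Theta$ and $\Theta=R^*HG$ there. Lemma 9 gives
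$$\|HGw\|_\infty\asymp\|\Theta w\|_\infty.\tag{9}$$
The two-sided convolution with $R^*$ is legitimate because $w$ is bounded whenever either side is finite.

**Lemma 10.** Let $g_i$ be at most $c$ stable scalar functions of low degree. Suppose that $\eta\le\max_i|g_i|\lesssim1$ on $\mathbb D$, where $0<\eta\le1$. Then there are stable $h_i$ with $\sum_ih_ig_i=1$ and $|h_i|_1\le(2/\eta)^c$.

*Proof:* The outer factor of the column $(g_i)$ has modulus between $\eta$ and $c$ on $\mathbb D$. Dividing by it and using Lemma 9, we may assume $\sum_i|g_i|^2=1$ on $\mathbb T$.

The corona theorem [12, Ch. VIII] provides a bounded analytic solution with supremum norm at most $(2/\eta)^c$. Thus the operator $\mathcal Th=\sum_ig_ih_i$ on one-sided $\ell_2$ sequences has a right inverse of that norm. The spectrum of $\mathcal S=\mathcal T\mathcal T^*$ therefore lies in $[(\eta/2)^c,1]$.

Moreover, $I-\mathcal S=\sum_i\mathcal H_i\mathcal H_i^*$, where $\mathcal H_i$ is the Hankel matrix of $g_i$. This operator has rank at most $c$, so $\mathcal S$ has at most $c$ distinct eigenvalues $s_l$, and $\prod_l(I-\mathcal S/s_l)=0$. Hence $\mathcal S^{-1}$ is a polynomial in $\mathcal S$ of degree at most $c$, with coefficients bounded by $(2/\eta)^c$.

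By Lemma 9, $\mathcal T$ and $\mathcal T^*$ have norm $\lesssim1$ on $\ell_1$. They also preserve rationality. Applying $\mathcal T^*\mathcal S^{-1}$ to the unit impulse gives the required $h$. ∎

**Lemma 11.** For $0\le k\le c$, the map constructed in Section III is a $c$-limiter for $\Delta^k$.

*Proof:* The case $k=0$ is clear, so let $k\ge1$.

*Kernel bounds.* We have $\beta_{i+1}=\beta_i(1+q^{2^i})/2$ and $\Delta\beta_i=2^{-i}(1-q^{2^i})$. Both $F_i$ and $F_{i+1}$ are therefore products of $\beta_i^{k+2}$ and a polynomial with $|\cdot|_1\lesssim1$. It follows that:

- $F_i$, $D_i$, and $2^{ik}\Delta^kF_i$ have degree $\lesssim2^i$ and coefficients $\lesssim2^{-i}$.
- $\Delta^rS_i$ has degree at most $N_i$ and $|\Delta^rS_i|_1\lesssim2^{-ir}$, for $0\le r\le k+1$.
- $1-F_i$ and $D_i$ are divisible by $\Delta^k$, and the quotients have $|\cdot|_1\lesssim2^{ik}$. Indeed, each division by $\Delta$ multiplies this norm by at most the degree.

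In particular, $c_0\lesssim1$. Let $\|\Delta^kv^*\|_\infty\le1$ and $e=\vartheta-v^*$. The signal $v^*$ contributes at most $c_0$ to (7). Hence, if level $i$ fails at time $s$,
$$\sum_{s-c2^i\le s'\le s}|e_{s'}|\gtrsim2^{i(k+1)}.\tag{10}$$
Taking $v^*=0$ shows that only finitely many levels fail up to any given time. Since also $(F_i\vartheta)_t\to0$ as $i\to\infty$, the series (8) converges.

*Constraint bound.* Write $\Delta^kv=\sum_iy_i$ with $y_i=\Delta^kS_i(\chi_iD_i\vartheta)$. By (7), $|\chi_iD_i\vartheta|\lesssim2^{ik}$, so $|y_i|\lesssim1$ and $|\Delta y_i|\lesssim2^{-i}$.

Fix $t$, and let $j$ be the lowest level such that $\chi_j(t')=1$ for some $t'\in[t-N_j,t]$. Then $y_i(t)=0$ for $i<j$. For $i>j$, the definition of $\chi_j(t')$ implies that $\chi_i=1$ on $[t'-N_i,t']$. Therefore
$$\sum_{i>j}y_i(t')=(\Delta^kF_{j+1}\vartheta)_{t'},$$
which is at most $c_0+1$ in modulus because level $j+1$ passes at $t'$. Finally, $\sum_{i>j}|y_i(t)-y_i(t')|\lesssim N_j2^{-j}\lesssim1$. Thus $|(\Delta^kv)_t|\lesssim1$.

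*Error bound.* Define the maximal function $(\mathcal Me)_t=\sup_{\tau\ge1}\tau^{-1}\sum_{t-\tau<s\le t}|e_s|$. Let $j$ now be the lowest level such that $\chi_i=1$ on $[t-N_i,t]$ for all $i\ge j$.

If $j=0$, then $v_t=\vartheta_t$. Otherwise, some level $i\ge j-1$ fails in $[t-c2^i,t]$, and (10) gives $2^{jk}\lesssim(\mathcal Me)_t$. The levels $i\ge j$ in (8) sum to $(F_j\vartheta)_t$, and the lower levels contribute $\lesssim2^{jk}$. Hence
$$|v_t-v_t^*|\le|(F_je)_t|+|((1-F_j)v^*)_t|+c\,2^{jk}\lesssim(\mathcal Me)_t.$$
The Hardy–Littlewood inequality $\|\mathcal Me\|_T\lesssim\|e\|_T$ [17] completes the proof. ∎

Next, we reduce matrix weights to scalar ones. Let $V_r(F)$ be the Euclidean norm of the vector of $r\times r$ minors of $F$. Its square is the $r$-th elementary symmetric function of the $\sigma_i(F)^2$, so $V_r\asymp\sigma_1\cdots\sigma_r$.

Let $O_r$ be the scalar outer factor of this vector for $F=\Theta$. Put $O_0=1$ and $f_r=O_r/O_{r-1}$. The maximum principle gives $V_r(\Theta)\le|O_r|$ on $\mathbb D$. We will need the reverse inequality
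$$|O_r|\le h\,V_r(\Theta)\quad\text{on }\mathbb D,\qquad r=1,\dots,m.\tag{11}$$
If (11) holds, then $\sigma_r(\Theta)/h\lesssim|f_r|\lesssim h\,\sigma_r(\Theta)$ on $\mathbb D$, and therefore
$$\kappa(f_r)\lesssim h^2\kappa(\Theta),\qquad\kappa(\Theta)\lesssim h^2\max_r\kappa(f_r).\tag{12}$$

**Lemma 12.** Assume (11). There are columns $E_{\pi r}$ and rows $Q_{\pi r}$, with $\pi$ in a set of size at most $c$, such that
$$\sum_{\pi,r}E_{\pi r}Q_{\pi r}=I,\qquad\sum_\pi Q_{\pi r}E_{\pi r}=1\quad\text{for each }r.$$
The functions $E_{\pi r}$, $Q_{\pi r}$, $\Theta E_{\pi r}/f_r$, and $f_rQ_{\pi r}\Theta^{-1}$ are stable with $|\cdot|_1\le(2h)^c$.

*Proof:* Let $\pi$ be an ordering of the rows and of the columns of $\Theta$. Denote its leading minors by $\omega_1,\dots,\omega_m$, and set $\omega_0=1$. Put $g_\pi=\prod_r\omega_r/O_r$ and discard the orderings with $g_\pi\equiv0$. Gaussian elimination gives
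$$\Theta=L\operatorname{diag}(\omega_r/\omega_{r-1})\,U,$$
where $L$ and $U$ are unit triangular up to the permutations.

At a given $q\in\mathbb D$, choose $\pi$ by complete pivoting. The entries of $L(q)$ and $U(q)$ then have modulus at most one, and each pivot is at most twice the preceding one in modulus. The Cauchy–Binet formula gives $V_r(\Theta(q))\lesssim|\omega_r(q)|$. Hence $\max_\pi|g_\pi|\gtrsim h^{-m}$ on $\mathbb D$.

For any $\pi$, each factor $\omega_r/O_r$ has modulus between $|g_\pi|$ and $1$ on $\mathbb D$. Each nonzero entry of $L$ and $U$ is an $r\times r$ minor divided by $\omega_r$, for some $r$, and so is bounded by $1/|g_\pi|$. The entries of $L^{-1}$ and $U^{-1}$ are then $\lesssim|g_\pi|^{1-m}$. The quotient $\rho_r=\omega_r/(\omega_{r-1}f_r)$ and its reciprocal are also bounded by $1/|g_\pi|$.

Lemma 10 provides $h_\pi$ with $\sum_\pi h_\pi g_\pi^{2m+2}=1$ and $|h_\pi|_1\le(2h)^c$. With the unit vectors $\mathbf e_r$, define
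$$E_{\pi r}=g_\pi^{m+1}U^{-1}\mathbf e_r,\qquad Q_{\pi r}=h_\pi g_\pi^{m+1}\mathbf e_r^\top U.$$
Both identities follow. Furthermore,
$$\Theta E_{\pi r}/f_r=g_\pi^{m+1}\rho_rL\mathbf e_r,\qquad f_rQ_{\pi r}\Theta^{-1}=h_\pi g_\pi^{m+1}\rho_r^{-1}\mathbf e_r^\top L^{-1}.$$
Apart from the factor $h_\pi$, all four functions have low degree and are $\lesssim1$ on $\mathbb D$. They are therefore stable, and Lemma 9 applies. ∎

We now collect some facts about a scalar outer function of low degree,
$$f(q)=a_0\prod_l(q-\xi_l)^{e_l},\qquad|\xi_l|>1,\quad e_l=\pm1.$$
For $\lambda\in\mathbb T$, put $\Delta_\lambda=1-q/\lambda$, $\delta_l=|\xi_l-\lambda|$, and $\Omega_\lambda(s)=|a_0|\prod_l(\delta_l+s)^{e_l}$.

Call $\lambda$ *close* to $q\in\mathbb D$ if $|q-\lambda|\le5\min_l|q-\xi_l|$. This holds in particular if $|q-\lambda|\le5(1-|q|)$. For such $\lambda$, the triangle inequality gives
$$|q-\xi_l|\asymp\delta_l+|q-\lambda|,\qquad|f(q)|\asymp\Omega_\lambda(|q-\lambda|).\tag{13}$$
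Since there are at most $c$ points $\xi_l$, the arc $\{\zeta\in\mathbb T:|\zeta-q|\le2(1-|q|)\}$ contains a point at distance $\gtrsim1-|q|$ from all of them. By (13), every $q\in\mathbb D$ therefore admits a $\zeta\in\mathbb T$ with
$$|\zeta-q|\le2(1-|q|),\qquad|f(\zeta)|\asymp|f(q)|.\tag{14}$$

A *band* at $\lambda$ is an interval $[s_1,s_2]$ between consecutive elements of $\{0,2\}\cup\{\delta_l:\delta_l<2\}$. On it, $\Omega_\lambda(s)\asymp as^k$, where
$$k=\sum_{\delta_l\le s_1}e_l,\qquad a=|a_0|\prod_{\delta_l\ge s_2}\delta_l^{e_l}.$$
The *cutoff* of the band is
$$\varphi=\frac{\Delta_\lambda}{s_1+\Delta_\lambda}\cdot\frac{s_2}{s_2+\Delta_\lambda}\cdot\prod_l\frac{q-\xi_l}{\delta_l+\Delta_\lambda}.$$
Because $\operatorname{Re}\Delta_\lambda\ge0$ on $\mathbb D$, we have $|s+\Delta_\lambda|\asymp s+|\Delta_\lambda|$ for $s\ge0$. Each factor of $\varphi$ is thus $\lesssim1$, and hence also $\gtrsim|\varphi|$.

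Compare $q-\xi_l$ with $\Delta_\lambda$ if $\delta_l\le s_1$, and with $\delta_l$ otherwise. For some integer $\nu\le c$, this gives on $\mathbb D$
$$|\varphi|^\nu\lesssim\frac{|f|}{a|\Delta_\lambda|^k}\lesssim|\varphi|^{-\nu},\qquad s_1|\varphi|\lesssim|\Delta_\lambda|\lesssim\frac{s_2}{|\varphi|}.\tag{15}$$
By (13), moreover,
$$|\varphi(q)|\gtrsim1\quad\text{if }\lambda\text{ is close to }q\text{ and }|q-\lambda|\in[s_1,s_2].\tag{16}$$

*Proof of Lemma 5:* Choosing $q'\in\mathbb T$ in (4) gives $\sigma_m(G)\ge1/\kappa(G)$ on $\mathbb D$. Lemma 10, applied to the $m\times m$ minors of $G$, yields $\sum_Ih_I\det G_I=1$. Define $G^\sharp z=\sum_Ih_I\operatorname{adj}(G_I)z_I$, where the subscript selects the rows in $I$. This is the required left inverse.

Applying (14) to $O_r$ gives
$$|O_r(q)|\lesssim V_r(\Theta(\zeta))\lesssim\kappa^rV_r(\Theta(q)).$$
Thus (11) holds with $h\lesssim\kappa^m$, and $\kappa(f_r)\le(2\kappa)^c$ by (12). Decompositions of the form (5) can be composed. By Lemma 12, it therefore suffices to construct one with $\Theta$ replaced by $f=f_r$.

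If $f$ is constant, there is nothing to do. Otherwise, take all bands at all points $\lambda=\xi_l/|\xi_l|$. Given $q\in\mathbb D$, choose the $\xi_l$ nearest to $q$. Projection onto $\mathbb D$ is nonexpansive, so the corresponding $\lambda$ is close to $q$. By (16), one of these at most $c$ cutoffs is $\gtrsim1$ at $q$.

For a band with $k\ge0$, set $p=a\Delta_\lambda^k$. For a band with $k<0$, we have $s_1>0$, and we set $p=as_1^k$. In the latter case, (4) and (13) at $q=(1-s_2/2)\lambda$ and $q'=(1-s_1/2)\lambda$ give $(s_2/s_1)^{|k|}\lesssim\kappa(f)$. In both cases, (15) yields an integer $\nu'\le c$ such that
$$|\varphi|^{\nu'}\max\{|f/p|,|p/f|\}\lesssim\kappa(f)\quad\text{on }\mathbb D.$$
By Lemma 10, there are $h_\varphi$ with $\sum_\varphi h_\varphi\varphi^{2\nu'}=1$ and $|h_\varphi|_1\lesssim1$. Take $E=\varphi^{\nu'}$ and $Q=h_\varphi\varphi^{\nu'}$ for each band, and apply Lemma 9. ∎

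*Proof of Theorem 6(i):* Put $\tilde w=\sum_jE_jv^j$, so that $z=\operatorname{Re}G\tilde w$. Lemma 11 gives $\|p_jv^j\|_\infty\lesssim1/b$. By (5) and (9), $\|Hz\|_\infty\lesssim M/b$. Choosing $b=cM$ therefore ensures $z_t\in\mathcal Z$ for every reference.

Let $z^*=Gw^*$ stay in $\mathcal Z/\Lambda$. By (9) and (5), $\|b\,p_jQ_jw^*\|_\infty\lesssim bM/\Lambda$. For $\Lambda=cM^2$, this norm is at most one. Since $w^*=G^\sharp z^*$, Lemma 11 gives
$$\|v^j-Q_jw^*\|_T\lesssim\|Q_jG^\sharp(\theta-z^*)\|_T.$$
Using $\sum_jE_jQ_j=I$, we obtain $\|z-z^*\|_T\lesssim M^2|G^\sharp|_1\|\theta-z^*\|_T$. The triangle inequality gives (2). ∎

For the converse, we use exponential test signals. Given an outer weight $F$, a point $|q_0|<1$, a vector $w_0$, and a final time $N$, let
$$y_{N-t}=q_0^tF(q_0)w_0\qquad(0\le t\le N),$$
and let $y$ vanish at other times. The *test signal* $\mathbf b=F^{-1}y$ satisfies $\|F\mathbf b\|_\infty=\|F(q_0)w_0\|$. As $N\to\infty$, the sequence $(\mathbf b_{N-t})_{t\ge0}$ converges in $\ell_2$ to $(q_0^tw_0)_{t\ge0}$. On this limit, every stable filter acts by its value at $q_0$. In the next two proofs, we omit error terms that vanish as $N\to\infty$.

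**Lemma 13.** If $\Theta$ has a $\Gamma$-limiter with $\Gamma\ge1$, then (11) holds with $h\lesssim\Gamma^m$.

*Proof:* Fix $\ell>0$ and let $W$ be the outer factor of $\binom{I}{\ell\Theta}$. On $\mathbb T$ we have $W=R_1+\ell R_2\Theta$, where $(R_1\ \ R_2)=W^{-*}(I\ \ \ell\Theta^*)$ has norm one. By Lemma 9, $|R_1|_1,|R_2|_1\lesssim1$.

Fix $|q_0|<1$, put $\tau=1/(1-|q_0|^2)$, and take $w_0$ with $\|w_0\|^2+\ell^2\|\Theta(q_0)w_0\|^2=\ell^2$. Feed the limiter with the test signal up to time $N$ and with zero afterwards. Let $v$ be its output.

Comparison with the test signal in (6) shows that $v$ equals it up to time $N$. Comparison with zero gives $\|v\|_2\le\Gamma\ell\sqrt\tau$. Now multiply the identity $(Wv)_{N-t}=q_0^tW(q_0)w_0$ by $\bar q_0^{\,t}$ and sum over $t\ge0$:
$$\tau\|W(q_0)w_0\|\le\sqrt\tau\,\|R_1v\|_2+\frac{\ell\,\|R_2\Theta v\|_\infty}{1-|q_0|}\lesssim\tau\Gamma\ell.$$
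Thus $W^*W\preceq c\,\Gamma^2(I+\ell^2\Theta^*\Theta)$ at $q_0$.

On $\mathbb T$, we have $|\det W|^2=\sum_r\ell^{2r}|O_r|^2$. Since $\det W$ is outer, $\ell^r|O_r|\le|\det W|$ on $\mathbb D$. With $\ell=1/\sigma_r(\Theta(q_0))$, we obtain
$$\ell^r|O_r(q_0)|\lesssim\Gamma^m\prod_i\big(1+\ell^2\sigma_i(\Theta(q_0))^2\big)^{1/2}\lesssim\Gamma^m\ell^rV_r(\Theta(q_0)).\qquad∎$$

**Lemma 14.** If a scalar outer function $f$ of low degree has a $\Gamma$-limiter with $\Gamma\ge2$, then $\log\kappa(f)\lesssim\Gamma\log\Gamma$.

*Proof:* We first bound the width of a band $[s_1,s_2]$ at $\lambda$ with $k<0$. The idea is to superpose test signals on many time scales. The limiter has to follow all of them, and their contributions to the constraint add up.

Put $\varrho=|k|-\frac12$ and $\psi=\varphi^\nu f=\sum_t\psi_tq^t$. By (15), $|\psi|\lesssim a|\Delta_\lambda|^k$ on $\mathbb D$. Parseval's identity on the circle of radius $1-1/(2\tau)$ gives
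$$\Big(\sum_{t<2\tau}|\psi_t|^2\Big)^{1/2}\lesssim a\tau^\varrho\qquad(\tau\ge1).\tag{17}$$

Suppose that the band contains $J$ numbers $1/\tau_j\le1/2$ with $\tau_{j+1}=R\tau_j$, where $R>1$ is chosen below. Put $q_j=(1-1/\tau_j)\lambda$. By (13) and (16), $|f(q_j)|\asymp a\tau_j^{|k|}$ and $|\varphi(q_j)|\gtrsim1$.

Let $\mathbf b^j$ be the test signal at $q_j$ with $\|f\mathbf b^j\|_\infty=1$, and choose its phase so that $(\psi\mathbf b^j)_N=|\varphi(q_j)|^\nu$. Then
$$\|\mathbf b^j\|_{N-\tau+1}\lesssim a^{-1}\tau_j^{-\varrho}e^{-\tau/\tau_j}.\tag{18}$$
Feed the limiter with $\vartheta=\sum_j\mathbf b^j$ and let $v$ be its output. We have
$$(\psi\vartheta)_N\gtrsim J,\qquad|(\psi v)_N|\le|\varphi^\nu|_1\|fv\|_\infty\lesssim\Gamma.\tag{19}$$

For $\tau=1,2,4,\dots$, let $j(\tau)$ minimize $|\log(\tau/\tau_j)|$. Taking $v^*=\mathbf b^{j(\tau)}$ in (6) gives
$$\|v-\vartheta\|_{N-\tau+1}\le(\Gamma+1)\sum_{j\ne j(\tau)}\|\mathbf b^j\|_{N-\tau+1}.$$
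Split the convolution $(\psi(v-\vartheta))_N$ into the blocks of lags $[\tau-1,2\tau-1)$. The Cauchy–Schwarz inequality, (17), and (18) yield
$$|(\psi(v-\vartheta))_N|\lesssim\Gamma\sum_j\ \sum_{\tau:\,j(\tau)\ne j}(\tau/\tau_j)^\varrho e^{-\tau/\tau_j}\lesssim\Gamma JR^{-1/4}.$$
The last step uses $\varrho\ge1/2$ and the fact that $\tau/\tau_j\notin(R^{-1/2},R^{1/2})$ when $j(\tau)\ne j$. The omitted errors still vanish after summing over the blocks, because $|\psi|_1<\infty$.

Together with (19), this gives $J\le c\Gamma+c\Gamma JR^{-1/4}$. For $R=(2c\Gamma)^4$, it follows that $J\le2c\Gamma$. Hence every band with $k<0$ satisfies $\log(s_2/s_1)\lesssim\Gamma\log\Gamma$.

Now take $q,q'$ as in (4) and let $\lambda\in\mathbb T$ be nearest to $q'$. Then $\lambda$ is close to both points, and $|q'-\lambda|\le3|q-\lambda|$. Up to a constant factor, $\Omega_\lambda$ decreases only on bands with $k<0$. By (13),
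$$\frac{|f(q')|}{|f(q)|}\lesssim\prod_{\text{bands with }k<0}(s_2/s_1)^{|k|},$$
which proves the claim. ∎

*Proof of Theorem 6(ii):* Extend the controller to complex references by running one copy on the real part and another on the imaginary part.

We first bound $\kappa(G)$. Fix $|q_0|<1$ and $w_0\ne0$. Let $w_{N-t}=\varepsilon q_0^tw_0$ for $0\le t\le N$, with $w$ zero at other times. For small $\varepsilon$, the real and imaginary parts of $Gw$ stay in $\mathcal Z/\Lambda$. Let $\theta$ equal $Gw$ up to time $N$ and zero afterwards.

By (2), the controller reproduces $Gw$ up to time $N$. Comparison with the zero trajectory gives $\|z\|_2\le(\gamma+1)\|Gw\|_N$. Since $G$ is isometric and has a constant left inverse, also $\|w\|_N\le\|z\|_2$. Letting $N\to\infty$ yields $\|w_0\|\le(\gamma+1)\|G(q_0)w_0\|$. As $\|G\|\le1$ on $\mathbb D$, we conclude that $\kappa(G)\le\gamma+1$. By Lemma 5, $|G^\sharp|_1\le(2\gamma)^c$.

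Next, given $\vartheta$, run the controller on $G\vartheta/(c\Lambda)$ and output $c\Lambda G^\sharp z$, with the same sufficiently large $c$ in both places. By (9) and (2), this map $\Phi$ is a $(2\Lambda\gamma)^c$-limiter for $\Theta$. Lemma 13 gives (11) with $h\le(2\Lambda\gamma)^c$.

Lemma 12 now applies. Denote its norm bound by $M'$. Since $\sum_\pi Q_{\pi r}E_{\pi r}=1$, the map
$$\vartheta\mapsto M'\sum_\pi Q_{\pi r}\,\Phi(E_{\pi r}\vartheta/M')$$
is a $(2\Lambda\gamma)^c$-limiter for $f_r$. Indeed, the bound on $f_rQ_{\pi r}\Theta^{-1}$ gives the first inequality in (6). If $\|f_rv^*\|_\infty\le1$, then $\|\Theta E_{\pi r}v^*/M'\|_\infty\le1$, which gives the second. Lemma 14 and (12) complete the proof. ∎

*Proof of Theorem 7:* In this proof, constants may depend on $(A,B)$ and, in part (i), on $C$. The number $\kappa(G)$ is finite and independent of $\mathcal Z$.

A deadbeat feedback gives a parametrization of the trajectories by a polynomial matrix $G_0$ of degree at most $n$. Both $G$ and $G_0$ have constant left inverses, so $G=G_0W_0$ for a fixed outer $W_0$. Right multiplication by $W_0$ changes singular values by bounded factors. It therefore suffices to bound $\kappa(\Theta_0)$, where $\Theta_0$ is the outer factor of $HG_0$.

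*Part (ii).* By the Fejér–Riesz theorem, $\Theta_0$ is a scalar polynomial of degree at most $n$, and its zeros $\xi$ lie outside $\mathbb D$. For $q,q'$ as in (4), we have $|q'-\xi|\le3|q-\xi|$. Hence $\kappa(\Theta_0)\le3^n$.

*Part (i).* Put $Y=CG_0$ and $Y_d=\operatorname{diag}(1/d_i)\,Y$. Then $\|HGw\|\asymp\|Y_dw\|$ on $\mathbb T$. By the maximum principle, outer matrices that define equivalent norms on $\mathbb T$ do so on $\mathbb D$. We may thus take $\Theta_0$ to be the outer factor of $Y_d$.

Order the rows so that $d_1\le\dots\le d_{n_c}$. There are only finitely many orderings. Unimodular column operations give $Y=Y'U$, where $U$ and $U^{-1}$ are polynomial and $Y'$ is in column echelon form. That is, there are rows $i_1<\dots<i_m$ with $Y'_{i_rr}\not\equiv0$ and $Y'_{ir}=0$ for $i<i_r$.

Put $D=\operatorname{diag}(1/d_{i_r})$. The matrix $Y_d(DU)^{-1}$ has entries $Y'_{ir}d_{i_r}/d_i$, which are bounded independently of $d$. Its rows $i_1,\dots,i_m$ have determinant $\prod_rY'_{i_rr}$. Let $g$ be a polynomial with the same modulus as this determinant on $\mathbb T$ and no zeros in the open disc. Then
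$$|g|\,\|DUw\|\lesssim\|\Theta_0w\|\lesssim\|DUw\|$$
on $\mathbb T$, and hence on $\mathbb D$ by the maximum principle. Therefore
$$|g(q)|/d_{i_r}\lesssim\sigma_r(\Theta_0(q))\lesssim1/d_{i_r}.\tag{20}$$

Let $\Sigma$ be the finite set of zeros on $\mathbb T$ of $g$ and of the nonzero minors of $Y$. Choose $s_0>0$ such that, within distance $9s_0$ of any $\lambda\in\Sigma$, these minors vanish at most at $\lambda$. Each of them is then comparable there to a nonnegative power of $|q-\lambda|$.

Take $q,q'$ as in (4), with $|q|<1$. If $\operatorname{dist}(q,\Sigma)\ge s_0$, then (20) bounds the quotient in (4). Otherwise, $|q-\lambda|<s_0$ for some $\lambda\in\Sigma$, and $|q'-\lambda|\le3|q-\lambda|$.

For $\tilde q\in\{q,q'\}$, choose $\zeta$ by (14), with $O_r$ now formed from $\Theta_0$. We have $|\zeta-\lambda|\le3|\tilde q-\lambda|$, and $Y_d\Theta_0^{-1}$ is contractive on $\mathbb D$. Hence
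$$V_r(Y_d(\tilde q))\le V_r(\Theta_0(\tilde q))\le|O_r(\tilde q)|\lesssim V_r(Y_d(\zeta))\lesssim V_r(Y_d(\tilde q)).$$
It follows that $\sigma_r(\Theta_0)\asymp\sigma_r(Y_d)$ at both points.

Choose a set $I$ of $r-1$ rows of $Y_d(q)$ with maximal volume, as in [18]. Let $\operatorname{dist}_i$ be the distance of row $i$ of $Y_d$ from the span of the rows in $I$. It is the volume of the rows in $I\cup\{i\}$ divided by that of the rows in $I$.

Near $\lambda$, this distance is either identically zero or comparable to $|q-\lambda|^e/d_i$ for an integer $e$, with constants independent of $d$. Laplace expansion along row $i$ shows that $e\ge0$. For $q'\ne\lambda$, we obtain
$$\sigma_r(Y_d(q'))\lesssim\max_i\operatorname{dist}_i(q')\lesssim\max_i\operatorname{dist}_i(q)\lesssim\frac{V_r(Y_d(q))}{V_{r-1}(Y_d(q))}\asymp\sigma_r(Y_d(q)).$$
The first inequality projects all rows onto a space of dimension $r-1$, and the third uses the maximality of $I$. The case $q'=\lambda$ follows by continuity. ∎

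*Proof of Corollary 8:* Constants may now depend on $(A,B)$ and $l/\alpha$. Let $\theta_t=(\theta_t^x,\theta_t^u)$ minimize $L_t$, and put $e=\theta-z^*$. The gradient step contracts the distance to $\theta_t$ by the factor $(l-\alpha)/(l+\alpha)$ [19]. Hence $\|r-\theta\|_T\lesssim\|\Delta\theta\|_T$.

Since every $\theta_t$ is a steady state,
$$(\Delta\theta^x)_t=e_t^x-(A\ \ B)\,e_{t-1},\qquad B\Delta\theta^u=(I-A)\Delta\theta^x.$$
As $B$ has full column rank, $\|\Delta\theta\|_T\lesssim\|e\|_T$. Applying (2) to the reference $r$ gives
$$\|z-\theta\|_T\le\gamma\|z^*-r\|_T+\|r-\theta\|_T\lesssim\gamma\|e\|_T.$$
The cost bound follows from $\frac\alpha2\|z-\theta_t\|^2\le L_t(z)\le\frac l2\|z-\theta_t\|^2$. The constraints hold because Algorithm 1 satisfies them for every reference. ∎

## REFERENCES

[1] M. Nonhoff and M. A. Müller, "An online convex optimization algorithm for controlling linear systems with state and input constraints," *Proc. American Control Conference*, 2021, arXiv:2005.11308.

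[2] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," arXiv:1906.11378, 2019.

[3] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160, 2026.

[4] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[5] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "Safe control with minimal regret," arXiv:2203.00358, 2022.

[6] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, "Online optimization with memory and competitive control," arXiv:2002.05318, 2020.

[7] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[8] B. Feldkord and F. Meyer auf der Heide, "The mobile server problem," arXiv:1904.05220, 2019.

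[9] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

[10] Y. Chitour, M. Harmouche, and S. Laghrouche, "$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design," arXiv:1411.6262, 2014.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, 1987.

[12] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.

[13] O. V. Lepski, E. Mammen, and V. G. Spokoiny, "Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors," *Ann. Statist.*, vol. 25, 1997.

[14] S. Kislyakov and N. Kruglyak, *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals*. Birkhäuser, 2013.

[15] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

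[16] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[17] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.

[18] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[19] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.
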